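\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\vphi{\varphi}
\def\de{\delta}
\def\ep{\varepsilon}
\def\om{\omega}
\def\Si{\Sigma}
\def\ii{\mathrm{i}}
\def\dd{\mathrm{d}}
\def\I{\mathcal{I}}
\def\A{\mathbb{A}}
\def\Am{\mathbb{A}_{\mathbb{M}}}

\begin{document}
\title{A short proof of discreteness for strings of minimal decay
under a total mass constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
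Resonances of a string of length $\ell$ with one damped end are considered
under the condition that the total mass is at most $m$. By a theorem of
Karabash, a mass distribution that produces the slowest decay at a prescribed
frequency $\alpha$ is a finite sum of point masses. We give a short
self-contained proof. The optimality condition is obtained by freezing the
spectral parameter and solving the characteristic equation for the measure,
so that no perturbation theory of resonances is needed. Finiteness then
follows from one estimate: the phase of the optimal mode changes by at least
$\pi/2$ between any two points of the support. The same tools yield the
absence of absolutely continuous optimizers and Karabash's relations between
the optimal masses and their positions. As a by-product, the number of masses
is bounded by $1+|\alpha|\sqrt{m\ell}$.
\end{abstract}

\noindent MSC-classes: 49R05, 35B34, 34L15, 58E17

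\tableofcontents

\section{Introduction}

A resonator that loses energy through its boundary has exponentially decaying
standing waves. Their complex frequencies are known as resonances, or
\emph{quasi-eigenvalues}. For a string on $\I=[0,\ell]$ with a free left end,
a damped right end, and a mass distribution $M$, they are the numbers
$\om\neq0$ for which the problem
\begin{equation} \label{e problem}
-\frac{\dd^2}{\dd M\,\dd x}\,y=\om^2y,\qquad y'_-(0)=0,\qquad
y'_+(\ell)=\ii\om\,y(\ell)
\end{equation}
admits a nonzero solution, see \cite{KK,KN} and Section \ref{ss strings}.

The optimization of an individual resonance goes back to the work of Harrell
and Svirsky on Schr\"odinger operators \cite{HS,S}. The version treated here
asks for the smallest decay rate $-\im\om$ compatible with a given frequency
$\re\om$ when, for a fixed $m>0$, the string runs through one of the families
\begin{align*}
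\Am&:=\{M:\ M\text{ is a nonnegative Borel measure on $\I$ and }\|M\|\le m\},\\
\A_1&:=\{M\in\Am:\ M\text{ is absolutely continuous}\}.
\end{align*}
The main theorem of Karabash's paper \cite[Theorem 5.2]{Ka14} states that
\emph{every optimizer over $\Am$ is a finite sum of point masses}. It is
accompanied by the non-existence of optimizers over $\A_1$
\cite[Theorem 5.3]{Ka14} and by relations between the optimal masses and
their positions \cite[Theorem 6.1]{Ka14}. Our aim is to give a simpler proof
of the main theorem. The two companion results are also proved in full.

The proof in \cite{Ka14} has two long parts. The first deals with multiple
quasi-eigenvalues, which split under perturbations into non-differentiable
branches. Refining the method of \cite{Ka13}, it follows these branches under
two-parameter perturbations by means of the Weierstrass preparation theorem,
Puiseux series, analytic continuation, and a homotopy. The outcome is an
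optimality condition for the mode. The second part interprets this condition
as a billiard between two branches of a hyperbola. The points of the support
are constructed one after another, each is shown to be isolated, and the time
between reflections is estimated from below.

We know of no other proof of the theorem. The perturbation technique of
\cite{Ka14} was later applied to other resonators in \cite{KLV,AK}, and its
shorter version in \cite[Appendix A]{EK} concerns simple zeroes. For densities
lying between two positive constants, Karabash, Koch, and Verbytskyi
\cite{KKV} fix the quasi-eigenvalue, regard the density as a control, and
apply Pontryagin's maximum principle. Their setting does not include measures
or a total mass constraint.

We replace each of the two parts by one short lemma. After the statement of
the problem in Section \ref{s problem} and the standard identities of Section
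\ref{s properties}, the optimality condition is derived in Section
\ref{s multiplier}. We do not solve the characteristic equation $F(z;M)=0$ for
$z$. Instead, we prescribe $z$ and solve for $M$, in the spirit of
\cite{KKV}. This needs only continuity of $F$ in $z$, so multiplicities never
enter. The device is the classical derivation of multiplier rules from
Brouwer's fixed point theorem \cite{H,P}, used here for a planar disc.

Section \ref{s discrete} contains the main step, Lemma \ref{l angle}: the mode
turns about the origin by at least a right angle between any two points of the
support. The total turn is finite, and therefore so is the support. There is
no induction over reflections and no separate proof that points of the support
are isolated. The optimality condition itself, the use of the monotone
rotation of the mode, and the sign condition in Step 1 of Lemma \ref{l angle}
originate in \cite[Sections 3.3, 5.1, 5.2]{Ka14}. All of them are proved
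below, and no result of the cited papers is assumed.

The proof of the main theorem ends with Section \ref{s discrete}. In Section
\ref{s weak}, we let the point masses move and recover
\cite[Theorem 6.1]{Ka14}. Section \ref{s remarks} gives an explicit bound on
the number of masses and shows that they increase along the string.

\medskip
\noindent\textbf{Notation}. For a signed measure $V$, $\|V\|$ is its total
variation norm. The unit mass at $a$ is $\de_a$. Integrals without limits are
taken over $\I$, endpoints included. We write $y'_\pm$ for one-sided
derivatives, $x_+:=\max\{x,0\}$, and
$\langle\zeta,p\rangle:=\re(\overline p\zeta)$ for $\zeta,p\in\CC$. The image
of a set $S$ under a map $f$ is $f[S]$. The weak* topology on measures comes
from the duality with $C(\I)$; on $\Am$ it is metrizable.

\section{The optimization problem}
\label{s problem}

\subsection{Strings and their quasi-eigenvalues}
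\label{ss strings}

Extend $M\in\Am$ by zero outside $\I$. The differential equation in
(\ref{e problem}), with $z$ in place of $\om$ and with the initial data
$y(0)=1$, $y'_-(0)=0$, means that $y$ is continuous and
\begin{equation} \label{e int}
y(x)=1-z^2\int(x-s)_+\,y(s)\,\dd M(s),\qquad x\in\RR .
\end{equation}
This equation has a unique solution $\vphi(x)=\vphi(x,z;M)$, see Lemma
\ref{l cont}. The solution is Lipschitz, is affine on intervals free of mass,
and satisfies
\begin{equation} \label{e der}
\vphi'_+(x)=-z^2\int_{[0,x]}\vphi\,\dd M,\qquad
\vphi'_+(x)-\vphi'_-(x)=-z^2\vphi(x)\,M\{x\}.
\end{equation}
So the set $\Si(M)$ of quasi-eigenvalues is the zero set of the function
\[
F(z;M):=\vphi(\ell,z;M)-\ii z\int\vphi(s,z;M)\,\dd M(s),
\]
which equals $\vphi(\ell)+\ii z^{-1}\vphi'_+(\ell)$ for $z\ne0$ and equals $1$
for $z=0$. Note that
\begin{equation} \label{e sym}
F(-\overline z;M)=\overline{F(z;M)},\qquad\qquad
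F(z;\mu\de_\ell)=1-\ii\mu z\quad(0\le\mu\le m).
\end{equation}
In particular, the zero measure has no quasi-eigenvalues.

\subsection{Minimal decay and local boundary points}

From now on $\A$ stands for $\Am$ or $\A_1$. For a set $E$ of strings, put
$\Si[E]:=\bigcup_{M\in E}\Si(M)$.

\begin{defn}[\cite{Ka13,Ka14}]
Let $M_0\in\A$ and $\om=\alpha-\ii\beta\in\Si(M_0)$, where
$\alpha,\beta\in\RR$.

(i) The string $M_0$ and the number $\om$ are \emph{of minimal decay for the
frequency $\alpha$} over $\A$ if $\alpha-\ii\beta'\notin\Si[\A]$ for all
$\beta'<\beta$.

(ii) The number $\om$ is a \emph{strongly (weakly*) $M_0$-local boundary point
of} $\Si[\A]$ if $M_0$ has a neighborhood $W$ in the norm (resp., weak*)
topology such that $\om$ is not interior to $\Si[\A\cap W]$.
\end{defn}

A quasi-eigenvalue of minimal decay is not interior to $\Si[\A]$. Hence it is
a weakly* local boundary point. Every weakly* local boundary point is also a
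strongly local one.

\section{Properties of modes and of the function $F$}
\label{s properties}

\begin{lem} \label{l cont}
Equation (\ref{e int}) has a unique solution. The maps
$(z,M)\mapsto\vphi(\cdot,z;M)\in C(\I)$ and $(z,M)\mapsto F(z;M)$ are
continuous on $\CC\times\Am$, where $\Am$ carries the weak* topology.
\end{lem}

\begin{proof}
For $v\in C(\I)$, put
$T_Mv(x):=\int(x-s)_+v(s)\,\dd M(s)=\int_0^x\dd t\int_{[0,t]}v\,\dd M$.
By induction, $|T_M^kv(x)|\le\|v\|_\infty(mx)^k/k!$. So the unique solution is
\begin{equation} \label{e series}
\vphi(\cdot,z;M)=\sum_{k\ge0}(-z^2)^k\,T_M^k1,
\end{equation}
and the series converges uniformly for $M\in\Am$ and bounded $z$. Let
$M_\nu\to M$ weakly* in $\Am$ and $v_\nu\to v$ uniformly. Then
$T_{M_\nu}v_\nu\to T_Mv$ pointwise, and also uniformly, since these functions
have a common Lipschitz constant. Hence each term of (\ref{e series}) is
continuous in $(z,M)$, and so are $\vphi$ and $F$.
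\end{proof}

In the rest of the paper, $M_0\in\Am$, $\om=\alpha-\ii\beta\in\Si(M_0)$, and
\[
\Phi:=\vphi(\cdot,\om;M_0),\qquad S:=\supp M_0\ne\emptyset,\qquad
a_*:=\min S .
\]
By (\ref{e int}), $\Phi=1$ on $[0,a_*]$.

\begin{lem} \label{l mode}
(i) $\Phi(\ell)\neq0$ and $\beta>0$.

(ii) If $\alpha>0$, then $\im(\overline\Phi\,\Phi'_+)>0$ on $(a_*,\ell]$.
Consequently, $\Phi$ has no zeroes in $\I$, and a continuous branch of
$\arg\Phi$ is strictly increasing on $[a_*,\ell]$.

(iii) For every $M\in\Am$,
\begin{equation} \label{e green}
\frac{\ii\,\Phi(\ell)}{\om}\,F(\om;M)
=\int\Phi\;\vphi(\cdot,\om;M)\;\dd(M-M_0).
\end{equation}
\end{lem}

\begin{proof}
For $y=\vphi(\cdot,\om;M)$, a Lipschitz function $v$, and $x\in\I$, formula
(\ref{e der}) and Fubini's theorem give
\begin{equation} \label{e parts}
v(x)\,y'_+(x)=\int_0^xv'y'\,\dd s-\om^2\int_{[0,x]}v\,y\,\dd M .
\end{equation}

\textbf{(i)} If $\Phi(\ell)=0$, then $\Phi'_+(\ell)=\ii\om\Phi(\ell)=0$, and
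so $\Phi(x)=-\om^2\int(s-x)_+\Phi(s)\,\dd M_0(s)$. The above bound for
$T_M^k$, applied to the reflected string, yields $\Phi\equiv0$, which is
false. Now take $M=M_0$, $v=\overline\Phi$, $x=\ell$ in (\ref{e parts}),
divide by $\om$, and compare the imaginary parts:
\[
0<|\Phi(\ell)|^2
=\beta\Bigl(|\om|^{-2}\int|\Phi'|^2\,\dd s+\int|\Phi|^2\,\dd M_0\Bigr).
\]

\textbf{(ii)} The same choice of $M$ and $v$ gives
$\im(\overline\Phi\,\Phi'_+)(x)=2\alpha\beta\int_{[0,x]}|\Phi|^2\,\dd M_0$,
which is positive for $x>a_*$. It remains to recall that
$(\arg\Phi)'=|\Phi|^{-2}\im(\overline\Phi\,\Phi')$ a.e.

\textbf{(iii)} The left-hand side of (\ref{e green}) equals
$\om^{-2}(y\,\Phi'_+-\Phi\,y'_+)(\ell)$. Apply (\ref{e parts}) to each of the
two products.
\end{proof}

\section{Local boundary points and a multiplier rule}
\label{s multiplier}

The next lemma adapts the fixed point proof of the multiplier rule
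\cite{H,P} to an equation with a parameter $z$.

\begin{lem} \label{l cover}
Let $P\ni0$ be a convex subset of a real normed space. Let
$f:\CC\times P\to\CC$ be continuous, and let
\[
f(\om,u)=\Lambda u+o(\|u\|)\quad\text{ as }u\to0\text{ in }P,
\]
where $\Lambda$ is real-linear. Assume that, for some $R>0$, the point $\om$
is not interior to
\[
Z:=\{z\in\CC:\ f(z,u)=0\text{ for some }u\in P\text{ with }\|u\|<R\}.
\]
Then there is $p\in\CC$ such that $|p|=1$ and
$\langle\Lambda u,p\rangle\le0$ for all $u\in P$.
\end{lem}

\begin{proof}
Otherwise the convex set $\Lambda[P]\ni0$ has no supporting line at $0$. So it
contains a triangle, which in turn contains a disc $D=\{|\zeta|\le r\}$,
$r>0$. Choosing preimages of the three vertices and interpolating, we get an
affine map $\sigma:D\to P$ with $\Lambda\sigma(\zeta)=\zeta$. For
$0<\ep\le1$, put
\[
G_z(\zeta):=\zeta-\ep^{-1}f(z,\ep\sigma(\zeta)),\qquad\zeta\in D.
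\]
As $\ep\to0$, we have $G_\om\to0$ uniformly on $D$. Fix $\ep$ such that
$|G_\om|<r$ and $\|\ep\sigma\|<R$ on $D$. Since $D$ is compact, the continuous
map $G_z$ sends $D$ into itself for all $z$ close to $\om$. By Brouwer's
theorem it has a fixed point $\zeta$, and then $f(z,\ep\sigma(\zeta))=0$. So
all these $z$ belong to $Z$, a contradiction.
\end{proof}

\begin{prop}[cf. {\cite[Proposition 5.7]{Ka14}}] \label{p mult}
Let $\om$ be a strongly $M_0$-local boundary point of $\Si[\A]$. Then there
are $p\in\CC$ with $|p|=1$ and $c\ge0$ such that the function
$h:=\langle\Phi^2,p\rangle$ satisfies
\begin{equation} \label{e opt}
h\le c\ \text{ on }\I,\qquad h=c\ \text{ on }S,\qquad c\,(m-\|M_0\|)=0 .
\end{equation}
\end{prop}

\begin{proof}
Take $P=\A-M_0$ and $f(z,V)=\ii\om^{-1}\Phi(\ell)F(z;M_0+V)$. By
(\ref{e green}) and Lemma \ref{l cont},
$f(\om,V)=\int\Phi^2\,\dd V+o(\|V\|)$. Lemma \ref{l cover} provides $p$ such
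that
\begin{equation} \label{e max}
\int h\,\dd M\le\int h\,\dd M_0\quad\text{ for all }M\in\A .
\end{equation}
Put $c:=\max\{0,\max_\I h\}$. The supremum of the left-hand side is $mc$:
take $M=0$, or spread the mass $m$ over a short interval near a maximum point
of $h$. Therefore
\[
\int(c-h)\,\dd M_0+c\,(m-\|M_0\|)\le0 .
\]
Both terms are nonnegative, so both vanish. As $h$ is continuous, this is
(\ref{e opt}).
\end{proof}

\section{Discreteness and non-existence of optimizers}
\label{s discrete}

In this section we prove the main theorem and its counterpart for $\A_1$.

\begin{thm}[{\cite[Theorem 5.2]{Ka14}}] \label{t main}
Every string $M_0$ of minimal decay over $\Am$, for any frequency
$\alpha\in\RR$, has the form
\begin{equation} \label{e sum}
M_0=\sum_{j=1}^nm_j\de_{a_j},\qquad n\in\NN,\quad m_j>0,\quad
0\le a_1<\dots<a_n\le\ell .
\end{equation}
The same is true whenever some $\om\notin\ii\RR$ is a strongly $M_0$-local
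boundary point of $\Si[\Am]$.
\end{thm}

\begin{thm}[{\cite[Theorem 5.3]{Ka14}}] \label{t A1}
No frequency admits a string of minimal decay over $\A_1$.
\end{thm}

\subsection{The right angle lemma}

\begin{lem} \label{l angle}
Let $\alpha>0$, and let (\ref{e opt}) hold for $h=\langle\Phi^2,p\rangle$ with
$|p|=1$ and $c\ge0$. Then the continuous argument of $\Phi$ increases by at
least $\pi/2$ between any two distinct points of $S$. In particular, $S$ is
finite.
\end{lem}

\begin{proof}
Multiply $\Phi$ by a square root of $\overline p$ and write the product as
$y=|y|e^{\ii\theta}$ with continuous $\theta$. Then
\[
h=\re y^2=|y|^2\cos2\theta,\qquad h'_\pm=2\re(y\,y'_\pm),
\]
and $\theta$ is strictly increasing on $[a_*,\ell]\supset S$ by Lemma
\ref{l mode} (ii). If $c=0$, then $\cos2\theta=0$ on $S$, and we are done.

Let $c>0$. Then $\cos2\theta>0$ on $S$, so $S$ is the union of the compact
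sets
\[
S_k:=\{x\in S:\ |\theta(x)-k\pi|\le\pi/4\},\qquad k\in\ZZ .
\]
It is enough to show that no $S_k$ contains two points. Suppose that
$a:=\min S_k<b\in S_k$. Replacing $y$ and $\theta$ by $(-1)^ky$ and
$\theta-k\pi$, we may assume $k=0$. Then
\[
|\theta|<\pi/4\ \text{ on }[a,b],\qquad h'_+(a)\le0,
\]
the latter because $a<\ell$ is a maximum point of $h$ on $\I$.

\emph{Step 1: the number $g:=\re(\om^2y^2(a))$ is nonnegative.}
If $a=a_*$, put $\rho(x):=\int(x-s)_+\,\dd M_0(s)$, which is positive for
$x>a$. As $x\downarrow a$, equation (\ref{e int}) gives
$y(x)=y(a)\,[1-(\om^2+o(1))\rho(x)]$. So
$0\ge h(x)-c=-2(g+o(1))\rho(x)$, whence $g\ge0$.

If $a>a_*$, the nonempty set $S\cap[0,a)=\{x\in S:\theta(x)\le-\pi/4\}$ is
compact. Let $a'$ be its maximum. On $[a',a]$ the function $y$ is affine, so
$h-c$ is a polynomial of degree at most two. It vanishes at both ends and is
negative at the point where $\theta=-\pi/4$. Hence $h'_-(a)>0$. By
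(\ref{e der}), $2g\,M_0\{a\}=h'_-(a)-h'_+(a)>0$.

\emph{Step 2: $\re(y(a)y(b))\le c$.}
Write $\om^2=|\om|^2e^{-\ii\gamma}$ with $0<\gamma<\pi$. For $s\in[a,b]$, the
number $\om^2y(a)y(s)$ has the argument $\theta(a)+\theta(s)-\gamma$, which
increases with $s$ and stays in $(-3\pi/2,\pi/2)$. By Step 1, its value at
$s=a$ is at least $-\pi/2$. Therefore $\re(\om^2y(a)y(s))\ge0$ on all of
$[a,b]$. Integration of (\ref{e der}) gives
\[
y(b)=y(a)+(b-a)\,y'_+(a)-\om^2\int_{(a,b)}(b-s)\,y(s)\,\dd M_0(s).
\]
Multiplying by $y(a)$ and taking real parts, we get
\[
\re(y(a)y(b))\le c+\tfrac12(b-a)\,h'_+(a)\le c .
\]

\emph{Step 3: $\re(y(a)y(b))>c$.}
This is the reversed Cauchy--Schwarz inequality for the indefinite form
$\re\zeta^2$. Explicitly, put $A=\theta(a)$ and $B=\theta(b)$, so that
$-\pi/4<A<B<\pi/4$. Since $\cos^2(A+B)=\cos2A\cos2B+\sin^2(B-A)$,
\[
\re(y(a)y(b))=|y(a)y(b)|\cos(A+B)
>|y(a)y(b)|\sqrt{\cos2A\cos2B}=\sqrt{h(a)h(b)}=c .
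\]

Steps 2 and 3 contradict each other. This proves the first assertion. The
second follows because $\theta$ is bounded on $\I$.
\end{proof}

\subsection{Proofs of Theorems \ref{t main} and \ref{t A1}}

\emph{The case $\alpha\ne0$.} By the symmetry in (\ref{e sym}), we may assume
$\alpha>0$. Let $\om$ be a strongly $M_0$-local boundary point of $\Si[\A]$,
as is the case when $M_0$ and $\om$ are of minimal decay. By Proposition
\ref{p mult} and Lemma \ref{l angle}, the nonzero measure $M_0$ has finite
support. For $\A=\Am$ this is (\ref{e sum}), and for $\A=\A_1$ it is
impossible.

\emph{The case $\alpha=0$} (cf. \cite{Ka13KN}). Let $M_0\in\Am$ be any string
with a quasi-eigenvalue $\om=-\ii\beta$. Since $-\om^2=\beta^2>0$, formulae
(\ref{e series}) and (\ref{e der}) show that $\Phi$ is positive and strictly
increasing on $[a_*,\ell]$. The equation $F(\om;M_0)=0$ gives
\[
\Phi(\ell)=\beta\int\Phi\,\dd M_0\le\beta m\,\Phi(\ell).
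\]
So $\beta\ge1/m$, with equality only for $M_0=m\de_\ell$. By (\ref{e sym}),
this string does have the quasi-eigenvalue $-\ii/m$. It is therefore the only
string of minimal decay over $\Am$, and Theorem \ref{t main} is proved.

If $M_0\in\A_1$, then $\beta>1/m$, and so
$F(-\ii\beta;m\de_\ell)=1-m\beta<0$. Let $M\in\A_1$ be the mass $m$ spread
uniformly over $[\ell-\ep,\ell]$. The function $t\mapsto F(-\ii t;M)$ is real
and equals $1$ at $t=0$. For small $\ep$ it is negative at $t=\beta$ by Lemma
\ref{l cont}. Hence it vanishes somewhere in $(0,\beta)$, and $\om$ is not of
minimal decay over $\A_1$. This proves Theorem \ref{t A1}. \qed

\section{Weakly* local boundary points and positions of the masses}
\label{s weak}

\subsection{Relations between the masses and their positions}

\begin{thm}[{\cite[Theorem 6.1]{Ka14}}] \label{t det}
Let $\alpha>0$, and let $\om$ be a weakly* $M_0$-local boundary point of
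$\Si[\Am]$. Write $M_0$ in the form (\ref{e sum}) and put $a_{n+1}:=\ell$.
Then there is $p\in\CC$ with $|p|=1$ such that the following holds for the
line $L:=1+\ii p\RR$.

(i) The trajectory $\Phi[\I]$ is the union of the segments
$[\Phi(a_j),\Phi(a_{j+1})]$, $1\le j\le n$, and
$\langle\Phi^2-1,p\rangle\le0$ on $\I$. The line $L$ contains
$z_0:=m^{-1}\int\Phi^2\,\dd M_0$ and $\Phi^2(a_1),\dots,\Phi^2(a_n)$, but does
not contain $\Phi^2(x)$ for any other $x\in[a_1,\ell)$.

(ii) If $n\ge2$, then $L$ and $p$ are determined by (i), and
\begin{itemize}
\item[(a)] $a_1=0$;
\item[(b)] the real numbers $s_j$ defined by $\Phi^2(a_j)=1+\ii ps_j$ satisfy
$0=s_1>s_2>\dots>s_n$;
\item[(c)] for $2\le j\le n$ with $a_j<\ell$,
\[
m_j=\frac{\langle(\Phi^2)'_-(a_j),p\rangle}{\langle\om^2\Phi^2(a_j),p\rangle}
=-\frac{\langle(\Phi^2)'_+(a_j),p\rangle}{\langle\om^2\Phi^2(a_j),p\rangle};
\]
\item[(d)] if $a_n=\ell$, then
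$\displaystyle m_n=\frac{\Phi'_-(\ell)}{\om^2\Phi(\ell)}-\frac{\ii}{\om}$.
\end{itemize}

(iii) If $\|M_0\|<m$, then $L=\RR$, $n\le2$, and $a_1=0$.
\end{thm}

The proof is given in Section \ref{ss proof det}. It needs one more
application of Lemma \ref{l cover}.

\subsection{Shifts of the point masses}

\begin{lem} \label{l shift}
Under the assumptions of Theorem \ref{t det}, the numbers $p$ and $c$ in
(\ref{e opt}) can be chosen so that, for $1\le j\le n$,
\begin{equation} \label{e shift}
t\,[\,h'_-(a_j)+h'_+(a_j)\,]\le0\quad\text{ whenever }a_j+t\in\I .
\end{equation}
\end{lem}

\begin{proof}
Let $P$ be the convex set of all $u=(V,t_1,\dots,t_n)$ with $M_0+V\in\Am$ and
$a_j+t_j\in\I$, normed by $\|V\|+\sum|t_j|$. In the string $M_0+V$, move the
mass $\mu_j:=m_j+V\{a_j\}$ from $a_j$ to $a_j+t_j$. This gives
\[
M_u:=M_0+V+\sum_j\mu_j(\de_{a_j+t_j}-\de_{a_j})\in\Am,\qquad
\Bigl\|M_u-\sum_jm_j\de_{a_j+t_j}\Bigr\|\le\|V\| .
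\]
The map $u\mapsto M_u$ is continuous into the weak* topology. So
$f(z,u):=\ii\om^{-1}\Phi(\ell)F(z;M_u)$ is continuous and satisfies the
assumption on $Z$ in Lemma \ref{l cover}. Moreover,
$\vphi_u:=\vphi(\cdot,\om;M_u)\to\Phi$ uniformly on $\I$ as $u\to0$. By
(\ref{e green}),
\[
f(\om,u)=\int\Phi\,\vphi_u\,\dd V
+\sum_j\mu_j\int_{a_j}^{a_j+t_j}(\Phi\,\vphi_u)'\,\dd x .
\]
Let $u\to0$, and let $x$ lie strictly between $a_j$ and $a_j+t_j$. If $t_j>0$,
the $j$-th mass is to the left of $x$ in $M_0$ and to the right of $x$ in
$M_u$. So (\ref{e der}) gives $\Phi'(x)=\Phi'_+(a_j)$ and
$(\vphi_u)'_+(x)=\Phi'_-(a_j)+o(1)$ uniformly in $x$. If $t_j<0$, the values
$\Phi'_\pm(a_j)$ change places. Hence
\[
f(\om,u)=\int\Phi^2\,\dd V
+\sum_jm_jt_j\,\Phi(a_j)\,[\Phi'_-(a_j)+\Phi'_+(a_j)]+o(\|u\|).
\]
Apply Lemma \ref{l cover}. Taking all $t_j=0$, we get (\ref{e max}) and so
(\ref{e opt}). Taking $V=0$ and a single nonzero $t_j$, we get
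(\ref{e shift}).
\end{proof}

\subsection{Proof of Theorem \ref{t det}}
\label{ss proof det}

Take $p$ and $c$ from Lemma \ref{l shift}. Since
$c=h(a_1)=\langle1,p\rangle$, we have
$L=\{\zeta:\langle\zeta,p\rangle=c\}$. By (\ref{e der}),
\begin{equation} \label{e jump}
h'_-(a_1)=0,\qquad
h'_-(a_j)-h'_+(a_j)=2m_j\langle\om^2\Phi^2(a_j),p\rangle .
\end{equation}
Using (\ref{e shift}) with $j=1$ and $t=-a_1$, we see that
\begin{equation} \label{e first}
h'_+(a_1)<0\quad\text{ implies }\quad a_1=0 .
\end{equation}

\textbf{(i)} By (\ref{e opt}), $\langle z_0,p\rangle=c\|M_0\|/m=c$. So only
the assertion about other points $x$ needs a proof. On a nonempty interval
$(a_j,a_{j+1})$, $1\le j\le n$, the function $h-c$ is a polynomial of degree
at most two. It is not identically zero. Indeed, $h'=h''=0$ would make both
$\overline p\,\Phi\Phi'$ and $\overline p\,(\Phi')^2$ purely imaginary, and
hence $|\Phi'|^2\,\overline\Phi\Phi'$ real, contrary to Lemma \ref{l mode}
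(ii). A zero inside the interval would be double because $h\le c$. This is
impossible, as $a_j$ is also a zero. For $j<n$, both endpoints are zeroes, and
we get in addition
\begin{equation} \label{e parabola}
h'_-(a_{j+1})=-h'_+(a_j)>0,\qquad1\le j<n .
\end{equation}

\textbf{(iii)} If $\|M_0\|<m$, then $c=0$. Assume only that $c=0$. Then
$p=\pm\ii$ and $L=\RR$. Since $\arg\Phi$ strictly increases,
$h=\pm\im\Phi^2$ would change sign at any zero in $(a_1,\ell)$. So
$S\subset\{a_1,\ell\}$. By (\ref{e sym}) and $\alpha\ne0$, we have
$a_1<\ell$. Therefore $0\ge h'_+(a_1)=-2m_1\langle\om^2,p\rangle$. As
$\im\om^2<0$, this forces $p=-\ii$ and $h'_+(a_1)<0$. By (\ref{e first}),
$a_1=0$.

\textbf{(ii)} Let $\Delta_j$ be the increment of $\arg\Phi$ over
$[a_j,a_{j+1}]$. On this interval $\Phi$ traces a segment that avoids $0$.
Together with Lemma \ref{l angle}, this gives
\begin{equation} \label{e Delta}
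\pi/2\le\Delta_j<\pi,\qquad1\le j<n .
\end{equation}
In particular, $\Phi^2(a_j)\ne\Phi^2(a_{j+1})$. So (i) determines $L$. It also
determines the sign of $p$, since $\Phi^2[\I]\not\subset L$.

Assertion (a) follows from (\ref{e parabola}) and (\ref{e first}).

Let us prove (b). By (\ref{e Delta}), $s_{j+1}\ne s_j$ and
\[
c\,(s_{j+1}-s_j)=\im\bigl(\overline{\Phi^2(a_j)}\,\Phi^2(a_{j+1})\bigr)
=|\Phi(a_j)\Phi(a_{j+1})|^2\sin2\Delta_j\le0 .
\]
This settles the case $c>0$. If $c=0$, we have seen that $n=2$ and $p=-\ii$.
The real number $1+s_2=\Phi^2(a_2)$ has the argument
$2\Delta_1\in[\pi,2\pi)$, so $s_2<-1$.

In (c), both signs of $t$ are allowed in (\ref{e shift}). This yields the
``reflection law'' of \cite{Ka14},
\begin{equation} \label{e reflection}
h'_+(a_j)=-h'_-(a_j).
\end{equation}
By (\ref{e jump}) and (\ref{e parabola}),
$m_j\langle\om^2\Phi^2(a_j),p\rangle=h'_-(a_j)=-h'_+(a_j)>0$, which is (c).

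Finally, (d) is the jump formula (\ref{e der}) at $x=\ell$ combined with
$\Phi'_+(\ell)=\ii\om\Phi(\ell)$. \qed

\section{Concluding remarks}
\label{s remarks}

\textbf{1. The number of point masses.} The right angle lemma also gives a
quantitative form of Theorem \ref{t main}.

\begin{cor}
A string of minimal decay over $\Am$ for a frequency $\alpha\ne0$ consists of
$n<1+|\alpha|\sqrt{m\ell}$ point masses. For $\alpha=0$, one has $n=1$.
\end{cor}

\begin{proof}
The case $\alpha=0$ was treated in Section \ref{s discrete}, so we may assume
$\alpha>0$ and $n\ge2$. Let $1\le j<n$ and $l_j:=a_{j+1}-a_j$. By
(\ref{e Delta}), the ratio of the values of $\Phi$ at two neighboring masses,
taken in either order, has a nonpositive real part. Since $\Phi$ is affine
between the masses and $\Phi'_-(a_1)=0$,
\[
\re\frac{\Phi'_+(a_j)}{\Phi(a_j)}\le-\frac1{l_j},\qquad
\re\frac{\Phi'_-(a_j)}{\Phi(a_j)}\ge0 .
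\]
So (\ref{e der}) gives $m_jl_j\re\om^2\ge1$. By the Cauchy--Schwarz
inequality,
\[
n-1\le\sum_{j<n}\sqrt{m_jl_j\re\om^2}\le\sqrt{m\ell\,(\alpha^2-\beta^2)}
<\alpha\sqrt{m\ell}.\qedhere
\]
\end{proof}

For $j=1$, the inequality $m_jl_j\re\om^2\ge1$ appears in
\cite[Section 7.2]{Ka14}. There it shows that $n=1$ for
$|\alpha|\le(m\ell)^{-1/2}$, which leads to explicit optimizers in this range.

\medskip
\noindent\textbf{2. The optimal masses increase along the string.} Let $n\ge2$
in Theorem \ref{t det}, and put $g_1:=\langle\om^2,p\rangle$. Alternating
(\ref{e parabola}) and (\ref{e reflection}), we find that
$h'_-(a_j)=-h'_+(a_1)=2m_1g_1>0$ for all $2\le j\le n$. So assertion (ii.c)
takes the form
\[
m_j=\frac{2m_1g_1}{g_1+2\alpha\beta s_j},\qquad 2\le j\le n,\quad a_j<\ell .
\]
By (ii.b), the masses located in $[0,\ell)$ satisfy $2m_1<m_2<m_3<\cdots$.

\end{document}
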